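# Recommending with Many Targets: Common Information and the Optimal Skyline

Claude

*Autonomous unpublished manuscript*

## Abstract

Services that share users can share the work of learning about them. In the bandit model of Durvasula, Wang and Kominers, the benefit to a single target task is measured by its *common information* $\kappa$ with a source task. We ask what replaces $\kappa$ when many targets overlap in an arbitrary pattern. Draw targets at random according to their traffic, and let $\kappa_m$ be the expected common information of the $m$-th with the source and the previous $m-1$ combined. With $U$ users, $H$ rounds and $b$-dimensional targets, we prove that an agent who knows the task matrices has minimax regret of order
$$b\sum_{m\ge1}\frac{1-\kappa_m}{\sqrt m}\cdot\sqrt{UH\log(H/U)}.$$
This holds up to absolute constants for every collection of matrices, once $H/U$ is large enough. A variant of the formula covers decision sets of any given size. The upper bound tolerates errors in the matrices, so an agent that learns them from a beta group comes within logarithmic factors of it as the platform grows.

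## 1 Introduction

A platform that runs several services learns about each user several times over. Durvasula, Wang and Kominers [1] proposed a model of how this effort can be shared. Each service applies its own matrix to the user's data, and a new service, the *target*, may consult the recommendations of an established one, the *source*. Their benchmark is a *skyline* agent that knows all the matrices.

With one target, their skyline bound is governed by the common information $\kappa$, the fraction of the target's row space that the source also sees. With many targets, their bound uses only the total rank of the matrices. It ignores how the targets overlap, and can be worse than treating each target separately. We ask: *what takes the place of $\kappa$ when there are many targets?*

To see the difficulty, extend the food example of [1]. A grocery service is the source, and the targets recommend takeout, meal kits and wine. Some tastes matter to every service, while others matter only to the rarely used wine service. Takeout preferences might share no component with either grocery or meal-kit preferences, yet be determined by the two together. An answer must account both for traffic and for linear dependencies among any number of services.

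Nevertheless, one number suffices. Sample services one at a time according to their traffic, and treat everything sampled so far as an enlarged source. Charge $1/\sqrt m$ for each new dimension of user data that appears at step $m$, and call the expected total charge $\Lambda$. We show that the optimal skyline is $\Theta(\Lambda\sqrt{UH\log(H/U)})$, with constants that do not depend on the dimensions, the number of targets, the traffic or the matrices.

The upper bound splits each arm along the spans of growing random samples of services. The algorithm never constructs this splitting, so it can also run on estimated matrices. The lower bound changes coordinates so that the growth of these spans is controlled by the spectrum of one matrix, from which we build a hard prior.

Section 2 gives the model and earlier work. Section 3 determines the skyline, and Section 4 treats unknown matrices. Section 5 computes examples, and Section 6 concludes.

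## 2 Preliminaries

### 2.1 Framework

Following [1], user $u\in[U]$ has data $\theta^u\in\mathbb R^n$ with $\|\theta^u\|\le1$. The source has a matrix $A\in\mathbb R^{a\times n}$, where $a=0$ means there is no source. Target $t\in[T]$ has a matrix $B_t\in\mathbb R^{b\times n}$ of full row rank. We assume $b\ge2$ and normalize the operator norms so that $\|B_t\|\le1$. The agent is given each $A\theta^u$, which [1] recovers from the source's recommendation and its reward.

At time $h\in[H]$ the agent sees a user $u_h$, a task $t_h$ and a decision set $\mathcal A_h$ of at most $K$ vectors in the unit ball of $\mathbb R^b$, where $K\ge2$. It pulls $x_h\in\mathcal A_h$ and observes
$$X_h=\langle x_h,B_{t_h}\theta^{u_h}\rangle+\eta_h,$$
where the $\eta_h$ are i.i.d., centered and $1$-subgaussian. Its regret is
$$R_H=\mathbb E\sum_{h=1}^H\max_{x\in\mathcal A_h}\langle x-x_h,B_{t_h}\theta^{u_h}\rangle .$$

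Each user visits $N=H/U$ times, in an order fixed in advance. Tasks are drawn independently from a *traffic distribution* $p$ with all $p_t>0$. Decision sets are oblivious: they may depend on the user data and the task sequence, but are fixed before play.

The **skyline** $R_H^*$ is the least worst-case regret of an agent that knows $A$, the $B_t$, $p$, $K$ and $N$. The worst case is over user data, user order, decision sets and noise law, with the matrices held fixed.

Let $P=I-A^+A$ be the projector onto $\operatorname{Null}(A)$. Then
$$B_t\theta^u=\underbrace{B_tA^+(A\theta^u)}_{\text{systematic}}+\underbrace{B_tP\theta^u}_{\text{idiosyncratic}} .$$
We call $\mathcal I_t=\operatorname{Row}(B_tP)$ the *idiosyncratic space* of task $t$. Its dimension is $(1-\kappa)b$, where $\kappa=\dim(\operatorname{Row}A\cap\operatorname{Row}B_t)/b$. Put $r=\dim\sum_t\mathcal I_t$.

Up to logarithms, the baseline and skyline bounds in [1] are multiples of $\sqrt{UH}$. The multiplier is $b\sqrt T$ for separate learning, $r$ for many targets without a source, and $(1-\kappa)b$ for one target with a source. (The last is displayed there with $\sqrt H$, but its proof gives $\sqrt{UH}$.)

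Throughout, $c,C>0$ are absolute constants, $\asymp$ denotes equality up to such constants, and $\Pi_F$ is the orthogonal projector onto $F$. Proofs are in Appendix A.

### 2.2 Related Work

**Linear Contextual Bandits.** For one task of dimension $d$, Li, Wang and Zhou [2] determine the minimax regret $\sqrt{dN\log N\log K}$ up to iterated logarithms, for $K\le2^{d/2}$ and large $N$. Here their algorithm gives the multiplier $\sqrt{r\log K}$. The regression reduction of Foster et al. [3] gives $\sqrt{br}$. Neither depends on the arrangement of the tasks. We borrow from [2] both level-dependent confidence and the idea of a lower bound in logarithmically many recentered stages. Our data partitioning is that of Auer [4] and Chu et al. [5]. Jin [6] shows that adaptively chosen decision sets change the rate even for one task.

**Shared Parameters.** Particular patterns of sharing have been studied, including direct sums [7], shared plus arm-specific parameters [8, 9], and hierarchical priors [10]. Other work learns an unknown subspace containing all reward parameters [11]. We know of no earlier matching bounds for an arbitrary arrangement of task subspaces.

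**Gaussian Methods.** Gaussian widths replace union bounds in [12, 13] and measure offline coverage in [14]. Our bound on the width refines the information-ratio argument of Russo and Van Roy [15]. Lower bounds from Gaussian priors go back to Rusmevichientong and Tsitsiklis [16].

**Scaling of Subspaces.** Lemma 4 belongs to the theory of radial isotropic position and Brascamp–Lieb scaling [17, 18]. Limiting spectra when exact scaling is impossible are studied in [19]. We give a direct proof of the form we need. The trace of a matrix square root, which appears in that lemma, is familiar from adaptive gradient methods [20].

## 3 One Source, Many Targets, Known Matrices

Put $k=\min\{b,\lfloor\log_2K\rfloor\}$. A *sketch* of task $t$ is the subspace $\operatorname{Row}(GB_tP)\subseteq\mathcal I_t$, where $G$ is a $k\times b$ standard Gaussian matrix. Draw tasks independently from $p$, and let $W_1,W_2,\dots$ be independent sketches of them. Define
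$$r(m)=\mathbb E\dim(W_1+\dots+W_m),\qquad \Lambda=\sum_{m\ge1}\frac{r(m)-r(m-1)}{\sqrt m}.\tag{1}$$

If $K\ge2^b$, a sketch is almost surely the whole idiosyncratic space. In that case
$$\Lambda=b\sum_{m\ge1}\frac{1-\kappa_m}{\sqrt m},$$
where $\kappa_m$ is the expected common information of the $m$-th task with the stack of $A$ and the previous $m-1$ tasks. For a single target only the first term survives, and $\Lambda=(1-\kappa)b$.

Summation by parts gives $\Lambda=\mathcal L[r(m)]$, where
$$\mathcal L[\varphi(m)]=\sum_{m\ge1}\varphi(m)\left(m^{-1/2}-(m+1)^{-1/2}\right)$$
is linear and monotone. For $d,f>0$ we have $\mathcal L[\min\{d,fm\}]=\int_0^{d/f}f\lceil x\rceil^{-1/2}dx$. Hence
$$\mathcal L[\min\{d,fm\}]\le2\sqrt{fd},\qquad\text{and}\qquad \mathcal L[\min\{d,fm\}]\ge\sqrt{fd/2}\ \text{ if } f\le d.\tag{2}$$

We also need each task's share of $\Lambda$. Let $\delta_t(m)$ be the expected number of dimensions added by $W_m$, given that it is a sketch of task $t$. This is nonincreasing in $m$. Put $\Lambda_t=\sum_m\delta_t(m)/\sqrt m$, so that $\Lambda=\sum_tp_t\Lambda_t$.

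**Skyline Regret Bound.** Algorithm 1, given in Appendix B, keeps ridge regressions at several levels of accuracy for each user. On a visit it moves from coarse to fine levels, discarding arms that look poor. If the Gaussian width of the remaining arms is too large for the current level, it draws a Gaussian error vector and pulls the arm most affected by it. The required accuracy is set by a tolerance $\Delta_t$ for each task.

**Theorem 1 (Skyline Upper Bound).** *For every $N\ge1$, Algorithm 1 with the true matrices, $L=1$ and $\Delta_t=\Lambda_t\sqrt{\log(1+N)/N}$ satisfies*
$$R_H\le C\Lambda\sqrt{UH\log(1+H/U)} .$$

Tasks with $\Lambda_t=0$ have no idiosyncratic component. They are served optimally from the source and left out of the algorithm.

The proof uses an elliptical potential inequality for each subspace. For positive definite $V$ and a subspace $F$, write
$$\|v\|_{V^{-1}}=\|V^{-1/2}v\|,\qquad |v|_{F,V}=\|\Pi_{V^{-1/2}F}\,V^{-1/2}v\| .$$

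**Lemma 2 (Subspace Potential).** *Let $V_1=I$ and $V_{i+1}=V_i+v_iv_i^\top$ for at most $N$ vectors $v_i$ of norm at most $L$. For every subspace $F$,*
$$\sum_i\frac{|v_i|_{F,V_i}^2}{1+\|v_i\|_{V_i^{-1}}^2}\le\dim F\cdot\log(1+NL^2).$$

We apply this to the spans of the first $1,3,7,\dots$ sketches. Larger spans cost more to learn, but leave fewer dimensions of the current task unexplained. Balancing the two effects produces $\Lambda$.

**A Matching Lower Bound.** No arrangement of tasks allows a better rate.

**Theorem 3 (Skyline Lower Bound).** *For all $A$, $B_1,\dots,B_T$, $p$ and $K$, there is $N_0$ such that, for every $U$ and every $N=H/U\ge N_0$,*
$$R_H^*\ge c\,\Lambda\sqrt{UH\log(H/U)} .$$

The threshold $N_0$ must depend on the matrices, since shrinking them sends the regret to zero without changing $\Lambda$. The hard prior comes from the following lemma.

**Lemma 4 (Scaling).** *Let $W$ be any random subspace of $\mathbb R^n$, and define $\Lambda$ by (1) from independent copies of $W$. There is a positive definite matrix $S$ such that $M=\mathbb E\,\Pi_{SW}$ satisfies $\operatorname{tr}M^{1/2}\ge\Lambda/3$.*

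In the coordinates given by $S$, we give the user's data covariance proportional to $(M^+)^{1/2}$. Each decision set consists of the vertices of a box inside a fresh sketch. Rarely visited directions are thus the most uncertain, and the instance is hard at every frequency at once.

## 4 One Source, Many Targets, Unknown Matrices

The quantity $\Lambda$ depends on exact linear dependencies, which estimation generally destroys. Algorithm 1 nevertheless benefits from the dependencies among the *true* matrices. In the next theorem we drop the rank and norm conditions on $B_t$ and assume only $\|B_t\theta^u\|\le1$.

**Theorem 5 (Estimated Matrices).** *Suppose the agent knows $A$ and matrices $\widehat B_t$ with $\|\widehat B_t\|\le L$ and $\|\widehat B_t-B_t\|_{\mathrm F}\le1/(2\sqrt N)$, where $L\ge1$. Algorithm 1 with $\Delta_t=1/\sqrt N$ satisfies*
$$R_H\le C\left((1+\Lambda)\sqrt{UH}+nU\right)\log^2(2bLN),$$
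*where $\Lambda$ is that of the true matrices.*

This tuning needs no knowledge of $p$, $K$, $\Lambda$ or any rank.

**Learning from a Beta Group.** Now let all the matrices of Section 2.1 be unknown. As in [1], a beta group of $U_0$ users is available before launch. Put $\Theta=[\theta^1\cdots\theta^{U_0}]$. We assume that, for a known $\nu\ge1$, every user has a vector $c^u$ with
$$\|c^u\|\le\nu,\qquad A\theta^u=A\Theta c^u,\qquad B_t\theta^u=B_t\Theta c^u\quad\text{for all }t.$$
During the beta phase the agent may choose any beta user, any task and any coordinate vector as the arm. This asks more than the schedule in [1], whose beta phase involves only some of the tasks.

**Corollary 6.** *Under these assumptions, an agent that knows none of the matrices can attain total regret, including the beta phase,*
$$\widetilde O\left((1+\Lambda)\sqrt{UH}+U_0U+\nu^2U_0^2b^2T\cdot\frac HU\right),$$
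*where $\widetilde O$ hides logarithms of $H,b,T,U_0,\nu$.*

The first term dominates once $N\ge U_0^2$ and $U\ge\nu^2U_0^2b^2T\sqrt N$. The conditioning of the beta group enters that term only through logarithms.

## 5 Worked Examples

**One Target.** Here $r(m)=\min\{r,km\}$ with $r=(1-\kappa)b$, so $\Lambda\asymp\sqrt{r\min\{r,k\}}$. Without a source this is the rate of [2], with no iterated logarithms. For any number of targets, $r(m)\le\min\{r,km\}$ gives $\Lambda\le2\sqrt{kr}$. The multiplier $r$ in [1] is therefore never tight when $r\gg b$.

The remaining examples take $K\ge2^b$.

**Targets That Read Attributes.** Suppose every service reads a subset of the coordinates of $\theta^u$. Let $f_i$ be the probability that a random target reads coordinate $i$. Summing over the coordinates that the source does not read,
$$r(m)=\sum_i\left(1-(1-f_i)^m\right)\asymp\sum_i\min\{1,f_im\}.$$
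By (2), $\Lambda\asymp\sum_i\sqrt{f_i}$. Formula (1) extends this rule to arrangements that have no common basis of attributes.

**A Valuable Source with No Common Information.** Let the matrices be generic, $p$ uniform, and $b\le n-a\le bT$. Any $D$ distinct idiosyncratic spaces span $\min\{n-a,bD\}$ dimensions. The number of distinct tasks among $m$ draws is at most $\min\{m,T\}$ and has mean at least $(1-1/e)\min\{m,T\}$. Concavity gives $r(m)\asymp\min\{n-a,bm\}$, so
$$\Lambda\asymp\sqrt{b(n-a)} .$$
Take $n=bT$. A source with $a=n-b$ has $\kappa=0$ with every target and does nothing for the skyline of any target in isolation. Yet it lowers their joint multiplier from order $b\sqrt T$ to $b$.

**A Hidden Hub.** Fix $j\ge2$. Take no source, $T=jb^2$ equally popular targets, and $\mathbb R^n=\mathbb R^{jb}\oplus\mathbb R^T$. Let target $t$ read a generic $(b-1)$-dimensional subspace of the first summand, together with coordinate $t$ of the second. Then
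$$r(m)\le\min\{jb,bm\}+\min\{T,m\},\qquad\text{so}\qquad\Lambda\le4b\sqrt j .$$
Fully generic targets with the same $b,T,n$ have $\Lambda\asymp b^{3/2}\sqrt j$. In both arrangements the total rank is $n$, and any $j$ row spaces are linearly independent. Thus the total rank and the overlaps among boundedly many services do not determine the skyline. For the hub, $\Lambda$ improves on both $\sqrt{br}$ and $b\sqrt T$ by a factor of order at least $\sqrt b$.

## 6 Conclusion

With many targets, common information becomes a sequence: the fraction of a new service already explained by a random sample of earlier ones. A weighted sum of the unexplained fractions determines the skyline up to absolute constants. In particular, the value of a source depends on the whole collection of targets, and can be large even when it overlaps with none of them.

Three limitations remain. Our proof gives no explicit value for $N_0$. The algorithm enumerates arms and evaluates a Gaussian integral, and we have not optimized its running time. Finally, we do not know whether an agent without the matrices can attain the multiplier $\Lambda$ for every arrangement when there is no beta group.

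# Supplementary Material

## A Proofs Omitted from the Main Text

### A.1 Proof of Lemma 2

Assume $F\ne0$. Let the columns of $Q$ be an orthonormal basis of $F$, and put $G_i=Q^\top V_i^{-1}Q$ and $z_i=Q^\top V_i^{-1}v_i$. Then $|v_i|_{F,V_i}^2=z_i^\top G_i^{-1}z_i$. The Sherman–Morrison formula gives
$$G_{i+1}=G_i-\frac{z_iz_i^\top}{1+\|v_i\|^2_{V_i^{-1}}},\qquad\text{so}\qquad\frac{\det G_{i+1}}{\det G_i}=1-\frac{|v_i|^2_{F,V_i}}{1+\|v_i\|^2_{V_i^{-1}}}.$$
We have $G_1=I$ and $G_i\succeq I/(1+NL^2)$ for all $i$. Take logarithms, use $x\le-\log(1-x)$, and sum. ∎

### A.2 Proofs of Theorems 1 and 5

We use Talagrand's comparison inequality in the following form.

**Fact.** *Suppose $\mathbb Ee^{\langle v,Y\rangle}\le e^{v^\top\Sigma v/2}$ for all $v$. Let $\xi\sim\mathcal N(0,\Sigma)$, let $\mathcal V$ be finite, and put $w=\mathbb E\max_{v\in\mathcal V}|\langle v,\xi\rangle|$. Then, for all $z\ge0$,*
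$$\Pr\Big[\max_{v\in\mathcal V}|\langle v,Y\rangle|>zw\Big]\le2e^{-cz^2}.$$

This follows from [21, Theorems 8.5.5 and 8.6.1] applied to $\mathcal V\cup(-\mathcal V)\cup\{0\}$, whose diameter in the metric of $\Sigma$ is at most $\sqrt{2\pi}\,w$.

Fix one user, with data $\theta$, and number their visits $1,\dots,N$. Condition on their tasks and decision sets. Put
$$\ell=\log(1+NL^2),\qquad\varepsilon=\max_t\|\widehat B_t-B_t\|_{\mathrm F}.$$
In both theorems $\varepsilon\le\frac12\min\{\Delta_t,N^{-1/2}\}$. In the notation of Appendix B, the mean reward of an arm is
$$\mu(x)=o(x)+\langle v(x),\theta\rangle+e(x),\qquad|e(x)|\le\varepsilon .$$
Let $\mathcal E_s$ be the set of visits ending in Step 2 of level $s$, and let $w_h$ be the width computed there on visit $h$. The set $\mathcal E_{\bar s}$ is empty, because every width is at most $L\sqrt b$. Let $N_{\mathrm{init}}$ count the visits ending in Step 1.

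**Claim A.** *The user's regret is at most*
$$C\sum_h\Delta_{t_h}+8\sum_s(s+2)2^s\,\mathbb E\sum_{h\in\mathcal E_s}\Delta_{t_h}+2\,\mathbb EN_{\mathrm{init}}.$$

*Proof.* Draw in advance a standard Gaussian vector for each visit, to generate $\xi$ in Step 2. Also draw independent noise variables $\eta_{h,s}$, and use $\eta_{h,s}$ if visit $h$ is recorded at level $s$. This does not change the law of the process.

By downward induction on $s$, the Gaussian vectors and the noise of levels above $s$ determine which visits reach level $s$, their active sets on arrival, which are recorded there, and the arms so recorded. Condition on these variables. The noise at level $s$ remains independent.

Consider a visit with task $t$ that executes Step 3 at level $s$, so that $w\le2^s\Delta_t$. Let $Z_s=\max_{x\in\mathcal C}|\widehat\mu_s(x)-\mu(x)|$, taken before the elimination. Summing over the earlier records of that level,
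$$V_s^{-1}y_s-\theta=V_s^{-1}\sum_iv_i\eta_i+V_s^{-1}\Big(\sum_iv_ie_i-\theta\Big).$$
The first term satisfies the hypothesis of the Fact with $\Sigma=V_s^{-1}$. For the second,
$$\Big\|\sum_iv_ie_i-\theta\Big\|_{V_s^{-1}}\le\varepsilon\sqrt N+1\le\frac32,\qquad\|v(x)\|_{V_s^{-1}}\le\sqrt{\pi/2}\,w .$$
Hence $\Pr[Z_s>z2^s\Delta_t]\le2e^{-cz^2}$. With $\rho_s=(s+1)2^s\Delta_t$, integration gives
$$\mathbb E(Z_s-\rho_s)_+\le C2^se^{-c(s+1)^2}\Delta_t .$$
These bounds sum over $s$ to at most $C\Delta_t$.

Step 3 always keeps the empirically best arm, so it lowers the best true mean in $\mathcal C$ by at most $2(Z_s-\rho_s)_+$. Every survivor is within $2\rho_s+2Z_s$ of the previous best. An arm surviving levels $\bar s,\dots,s$ therefore has regret at most
$$4\rho_s+2\sum_{s'\ge s}(Z_{s'}-\rho_{s'})_+ .$$
A visit in $\mathcal E_s$ pulls a survivor of level $s+1$, and an unrecorded visit pulls a survivor of level $0$. A visit ending in Step 1 costs at most $2$. Summing proves the claim. ∎

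**Claim B.** *For every level $s$,*
$$\mathbb E\sum_{h\in\mathcal E_s}\frac{w_h^2}{\Lambda_{t_h}}\le C\Lambda\ell .$$

*Proof.* Draw sketches $W_1,W_2,\dots$ of the true tasks, independently of the entire run, and put $F_j=W_1+\dots+W_{2^j-1}$. Then $F_0=0$, and almost surely $F_j$ eventually contains every $\mathcal I_t$.

Fix a visit $h\in\mathcal E_s$ with task $t$, and condition on the run up to the draw of $\xi$. Write $V=V_s$ and $\xi=V^{-1/2}g$ with $g$ standard Gaussian. Let $v^\circ(x)=PB_t^\top x\in\mathcal I_t$ be the true feature vector. Since $V\succeq I$,
$$\mathbb E\|(\widehat B_t-B_t)P\xi\|\le\varepsilon\le w_h/2 .$$
The arm $x_h$ attains the maximum in the definition of $w_h$, so
$$w_h/2\le\mathbb E|\langle v^\circ(x_h),\xi\rangle| .\tag{3}$$

Split each arm along the spaces $F_j$:
$$V^{-1/2}v^\circ(x)=\sum_{j\ge0}a_j(x),\qquad a_j(x)=\left(\Pi_{V^{-1/2}F_{j+1}}-\Pi_{V^{-1/2}F_j}\right)V^{-1/2}v^\circ(x).$$
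Then $\|a_j(x)\|\le|v^\circ(x)|_{F_{j+1},V}$. The linear map taking $v^\circ(x)$ to $a_j(x)$ vanishes on $F_j$. Thus the vectors $a_j(x)$, for $x\in\mathcal A_h$, span at most $d_j=\dim\mathcal I_t-\dim(\mathcal I_t\cap F_j)$ dimensions.

Put
$$\chi_j=\max_{x\in\mathcal A_h}\frac{|\langle a_j(x),g\rangle|}{\|a_j(x)\|},$$
with $0/0=0$. Given the sketches, $\chi_j$ is at most the norm of a standard Gaussian vector in $d_j$ dimensions. It is also a maximum of at most $K$ absolute standard Gaussians. Since $d_j\le b$, we get $\mathbb E_g\chi_j^2\le C\min\{d_j,k\}$.

A fresh sketch of task $t$ almost surely adds exactly $\min\{d_j,k\}$ dimensions to $F_j$. Therefore $\mathbb E\chi_j^2\le C\delta_t(2^j)$. By monotonicity of $\delta_t$,
$$\sum_{j\ge0}2^{j/2}\delta_t(2^j)\le\delta_t(1)+2\sum_{j\ge1}\ \sum_{2^{j-1}<m\le2^j}\frac{\delta_t(m)}{\sqrt m}\le2\Lambda_t .$$

Now $|\langle v^\circ(x_h),\xi\rangle|\le\sum_j\chi_j\,|v^\circ(x_h)|_{F_{j+1},V}$. Insert this in (3) and apply Cauchy–Schwarz jointly over $j$, $g$ and the sketches:
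$$w_h^2\le C\Lambda_t\,\mathbb E\sum_{j\ge0}2^{-j/2}\,|v^\circ(x_h)|^2_{F_{j+1},V}.\tag{4}$$
In particular, $\Lambda_t>0$ on such a visit.

For any $F$ we have $|v^\circ(x)|_{F,V}^2\le2|v(x)|_{F,V}^2+2\varepsilon^2\dim F$. On visits in $\mathcal E_s$, Step 1 ensures $\|v(x_h)\|_{V^{-1}}\le1$. Apply Lemma 2 to the records of level $s$. With $V$ taking its current value on each visit, this gives, for every run and every $F$,
$$\sum_{h\in\mathcal E_s}|v^\circ(x_h)|^2_{F,V}\le(4\ell+2N\varepsilon^2)\dim F\le C\ell\dim F .$$

Divide (4) by $\Lambda_t$, sum over $h$, and take expectations:
$$\mathbb E\sum_{h\in\mathcal E_s}\frac{w_h^2}{\Lambda_{t_h}}\le C\ell\sum_{j\ge0}2^{-j/2}\,r(2^{j+1}-1).$$
In the last sum, the increment $r(m)-r(m-1)$ has coefficient $\sum_{j:\,2^{j+1}>m}2^{-j/2}\le5/\sqrt m$. The sum is therefore at most $5\Lambda$. ∎

**Theorem 1.** Here $L=1$, so Step 1 never ends a visit. For $h\in\mathcal E_s$,
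$$w_h^2/\Lambda_{t_h}>4^s\Delta_{t_h}\sqrt{\ell/N}.$$
Claim B gives $\mathbb E\sum_{h\in\mathcal E_s}\Delta_{t_h}\le C4^{-s}\Lambda\sqrt{N\ell}$. The middle term in Claim A is then at most $C\Lambda\sqrt{N\ell}$, since $\sum_s(s+2)2^{-s}$ converges. Averaging over tasks gives $\mathbb E\sum_h\Delta_{t_h}=\Lambda\sqrt{N\ell}$. Sum over users and use $U\sqrt N=\sqrt{UH}$. ∎

**Theorem 5.** Put $\lambda=\log(2bLN)$, so that $\ell$ and $\bar s+2$ are at most $C\lambda$. Lemma 2 with $F=\mathbb R^n$ shows that at most $2n\ell$ visits per level end in Step 1. Hence $N_{\mathrm{init}}\le Cn\lambda^2$.

On $\mathcal E_s$ we have $2^s\Delta_{t_h}<w_h$. These sets are disjoint, so Cauchy–Schwarz and Claim B bound the middle term in Claim A by
$$C\lambda\,\mathbb E\sum_s\sum_{h\in\mathcal E_s}w_h\le C\lambda\Big(\sum_h\Lambda_{t_h}\Big)^{1/2}\big((\bar s+1)\Lambda\ell\big)^{1/2}.$$
Averaged over tasks, this is at most $C\lambda^2\Lambda\sqrt N$. The first term in Claim A is $C\sqrt N$. Sum over users. ∎

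### A.3 Proof of Lemma 4

Assume $\Lambda>0$. For $\beta>0$, the map $M\mapsto\mathbb E\,\Pi_{e^{-\beta M}W}$ sends the compact convex set $\{0\preceq M\preceq I\}$ to itself. It is continuous by dominated convergence. Brouwer's theorem gives a fixed point
$$M_\beta=\mathbb E\,\Pi_{S_\beta W},\qquad S_\beta=e^{-\beta M_\beta}.$$
Let $\beta\to\infty$ along a sequence on which $M_\beta$ converges to a matrix $M_*$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$.

Fix $m\ge1$, and let $F$ be spanned by the eigenvectors of $M_*$ with eigenvalue greater than $1/m$. Let $W'$ be the orthogonal complement of $W\cap F$ in $W$. We claim that
$$\mathbb E\dim W'\le\sum_{\lambda_i\le1/m}\lambda_i .\tag{5}$$
This is trivial if $F=\mathbb R^n$, and follows from $\operatorname{tr}M_\beta=\mathbb E\dim W$ if $F=0$.

Otherwise, let $F_\beta$ be spanned by the top $\dim F$ eigenvectors of $M_\beta$. Then $\Pi_{F_\beta}\to\Pi_F$. For large $\beta$, the eigenvalues of $M_\beta$ on $F_\beta$ exceed those on $F_\beta^\perp$ by at least some fixed $\alpha>0$.

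Fix a realization of $W$. Since $W'\cap F=0$, there is $c_W>0$ such that $\|\Pi_{F_\beta^\perp}v\|\ge c_W\|v\|$ for all $v\in W'$ and all large $\beta$. Consequently,
$$\|\Pi_{F_\beta}S_\beta v\|\le c_W^{-1}e^{-\alpha\beta}\,\|\Pi_{F_\beta^\perp}S_\beta v\|\qquad(v\in W').$$
So $S_\beta W'$ becomes orthogonal to $F_\beta$ in the limit, and
$$\liminf_\beta\operatorname{tr}\big(\Pi_{F_\beta^\perp}\Pi_{S_\beta W}\big)\ge\dim W' .$$
The expectation of this trace is $\operatorname{tr}(\Pi_{F_\beta^\perp}M_\beta)$, which tends to the right side of (5). Fatou's lemma proves (5).

The span of $m$ copies of $W$ lies in the span of $F$ and the corresponding copies of $W'$. Hence
$$r(m)\le\dim F+m\,\mathbb E\dim W'\le\sum_i\min\{1,\lambda_im\}.$$
This holds for every $m$, so (2) gives $\Lambda\le2\operatorname{tr}M_*^{1/2}$. Take $S=S_\beta$ for a large enough $\beta$ in the sequence. ∎

### A.4 Proof of Theorem 3

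Assume $\Lambda>0$ and take standard Gaussian noise. We first treat one user. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$. They may depend on the matrices, $p$ and $K$, but are uniform over agents and rounds.

**Step 1: A base point.** Let $J_t(\vartheta)$ be the projector of $\mathbb R^b$ onto $(B_t\vartheta)^\perp$. Define $\Lambda(\vartheta)$ by (1), using the restricted sketches $\operatorname{Row}(GJ_t(\vartheta)B_tP)$.

Each $B_t$ has rank at least two. For a generic pair $\vartheta',\vartheta''$, the vectors $B_t\vartheta'$ and $B_t\vartheta''$ are therefore linearly independent for all $t$. Then, for independent Gaussian matrices $G',G''$, the matrix $G'J_t(\vartheta')+G''J_t(\vartheta'')$ has a density.

Given the tasks, a stack of sketches almost surely has its largest possible rank whenever the sketching matrices have a joint density. We may thus compute $r(m)$ using these sums in place of $G$. Subadditivity of rank and monotonicity of $\mathcal L$ give
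$$\Lambda\le\Lambda(\vartheta')+\Lambda(\vartheta'').$$
Rescaling one of the two points, we obtain $\theta_0$ with $\|\theta_0\|=1/2$, all $B_t\theta_0\ne0$, and $\Lambda(\theta_0)\ge\Lambda/2$.

Apply Lemma 4 to the restricted sketch $W$ at $\theta_0$, obtaining $S$ and $M$. Put
$$\Sigma=(M^+)^{1/2},\qquad\Gamma=\operatorname{tr}M^{1/2}\ge\Lambda/6 .$$
Note that $\operatorname{tr}(M\Sigma)=\Gamma$ and $\Sigma M\Sigma\preceq I$.

**Step 2: The prior.** Use $q=\lfloor\frac18\log_2N\rfloor$ stages of $N_1=\lfloor N/q\rfloor$ rounds each. Any remaining rounds offer only the zero arm. Put $\tau_i=2^{-i}N^{-1/8}$ for $1\le i\le q$, and $\tau_{q+1}=0$.

Draw independent $\zeta_i\sim\mathcal N(0,(\tau_i^2-\tau_{i+1}^2)\Sigma)$, and set
$$\theta=\theta_0+PS\sum_{j=1}^q\zeta_j,\qquad\bar\theta_i=\theta_0+PS\sum_{j<i}\zeta_j,\qquad\omega_i=\frac1{\tau_i}\sum_{j\ge i}\zeta_j .$$
Then $\theta=\bar\theta_i+\tau_iPS\omega_i$, where $\omega_i\sim\mathcal N(0,\Sigma)$ is independent of $\zeta_1,\dots,\zeta_{i-1}$. The source reveals nothing, since $A\theta=A\theta_0$.

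**Step 3: The decision sets.** In round $h$ of stage $i$, with task $t$, draw a fresh restricted sketch $W_h$. Choose an orthonormal basis $(e_l)$ of $SW_h$, and put
$$\sigma_l=(e_l^\top\Sigma e_l)^{1/2},\qquad\mathcal V_h=\Big\{\sum_l\pm\sigma_le_l\Big\}.$$
This set has at most $2^k\le K$ elements. All have squared norm $z_h=\operatorname{tr}(\Pi_{SW_h}\Sigma)\le\operatorname{tr}\Sigma$, and $\mathbb Ez_h=\Gamma$.

Let $E_t=SPB_t^\top$. Each $v\in\mathcal V_h$ lies in the range of $E_tJ_t(\theta_0)$. So $y(v)=(E_tJ_t(\theta_0))^+v$ has norm $O(1)$ and satisfies $E_tJ_t(\theta_0)y(v)=v$. With $\gamma=1/(4\sqrt{N_1})$, offer the arms
$$x(v)=\frac\gamma{\tau_i}\,J_t(\bar\theta_i)\,y(v),\qquad v\in\mathcal V_h .$$
These decision sets are oblivious. Since $\tau_i\ge N^{-1/4}$, all arms lie in the unit ball for large $N$.

Each arm is orthogonal to $B_t\bar\theta_i$, so its mean reward is
$$\langle x(v),B_t\theta\rangle=\gamma\langle v',\omega_i\rangle,\qquad v'=E_tJ_t(\bar\theta_i)y(v).$$
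We have $\|J_t(\bar\theta_i)-J_t(\theta_0)\|\le\|\bar\theta_i-\theta_0\|/\|B_t\theta_0\|$ and $\mathbb E\|\bar\theta_i-\theta_0\|^2=O(N^{-1/4})$. Therefore
$$\mathbb E\max_{v\in\mathcal V_h}\|v'-v\|^2=o(1).\tag{6}$$
The expected optimal reward in round $h$ is consequently
$$\gamma\Big(\mathbb E\sum_l\sigma_l|\langle e_l,\omega_i\rangle|+o(1)\Big)=\gamma\left(\sqrt{2/\pi}\,\Gamma+o(1)\right).\tag{7}$$

**Step 4: The agent's reward.** Let $\mathcal G$ be generated by the agent's random seed, by $\zeta_1,\dots,\zeta_{i-1}$, and by the tasks, sketches and rewards before round $h$. The agent's choice $v_h\in\mathcal V_h$ is determined by $\mathcal G$ and $(t_h,W_h)$. The pair $(t_h,W_h)$ is independent of $(\mathcal G,\omega_i)$.

Given $\zeta_1,\dots,\zeta_{i-1}$, the reward of an earlier round $h'$ in stage $j\le i$ equals a known quantity plus
$$\gamma\,2^{j-i}\langle v'_{h'},\omega_i\rangle+\eta_{h'},$$
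where $v'_{h'}$ is determined before that reward is seen. The posterior of $\omega_i$ given $\mathcal G$ is thus Gaussian, with covariance
$$\Sigma^{1/2}\big(I+\Sigma^{1/2}D\Sigma^{1/2}\big)^{-1}\Sigma^{1/2}\succeq\Sigma-\Sigma D\Sigma,\qquad D=\gamma^2\sum_{h'<h}4^{j(h')-i}\,v'_{h'}v_{h'}'^{\top}.$$
Here $j(h')$ is the stage of round $h'$. By (6),
$$\mathbb E\operatorname{tr}D\le\tfrac43\gamma^2N_1(\Gamma+o(1))=\Gamma/12+o(1).$$

Let $\widehat\omega=\mathbb E[\omega_i\mid\mathcal G]$. The law of total covariance gives $\mathbb E\,\widehat\omega\widehat\omega^\top\preceq\Sigma(\mathbb ED)\Sigma$. Since $W_h$ is independent of $\widehat\omega$,
$$\mathbb E\|\Pi_{SW_h}\widehat\omega\|^2=\mathbb E\,\widehat\omega^\top M\widehat\omega\le\operatorname{tr}(\Sigma M\Sigma\,\mathbb ED)\le\Gamma/12+o(1).$$
As $v_h\in SW_h$ and $\|v_h\|^2=z_h$, Cauchy–Schwarz gives
$$\mathbb E\langle v_h,\omega_i\rangle=\mathbb E\langle v_h,\widehat\omega\rangle\le\big(\mathbb Ez_h\big)^{1/2}\big(\mathbb E\|\Pi_{SW_h}\widehat\omega\|^2\big)^{1/2}\le\Gamma/\sqrt{12}+o(1).$$
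By (6), the agent's expected reward is at most $\gamma(\Gamma/\sqrt{12}+o(1))$.

**Step 5: Summing.** We have $\sqrt{2/\pi}-1/\sqrt{12}>1/2$. By (7), for large $N$ every round of every stage costs at least $\gamma\Gamma/2$. The expected regret under the prior is therefore at least
$$qN_1\gamma\Gamma/2=q\sqrt{N_1}\,\Gamma/8\ge c\Lambda\sqrt{N\log N}.$$

It remains to enforce $\|\theta\|\le1$. The regret always lies between $0$ and $2N\|\theta\|$. Gaussian tails and $\tau_1\le N^{-1/8}$ give $\mathbb E[2N\|\theta\|\mathbf 1_{\|\theta\|>1}]=o(1)$. Conditioning the prior on $\|\theta\|\le1$ thus loses at most $o(1)$.

Finally, give the $U$ users independent copies of this conditioned instance. For any one user, the instances and noise of the others can be included in the agent's seed. Each user therefore contributes at least $c\Lambda\sqrt{N\log N}$, after reducing $c$. The worst case is at least this average. ∎

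### A.5 Proof of Corollary 6

The same observations and rewards are described by a model in $\mathbb R^{U_0}$ with source $A'=\nu A\Theta$, targets $B_t'=\nu B_t\Theta$ and user data $c^u/\nu$. The agent knows $A'$ exactly from the beta users' source parameters.

Let $\mathcal B$ be a stack of sketched matrices $GB_t$. The corresponding dimension in (1) is $\dim\mathcal B(\operatorname{Null}A)$ in the original model, and $\dim\mathcal B(\operatorname{Null}A\cap\operatorname{Col}\Theta)$ in the new one. So the new model has $\Lambda'\le\Lambda$.

For every beta user and task, pull each coordinate vector
$$m_0=\left\lceil8\nu^2NbU_0\log(2U_0TbH)\right\rceil$$
times. This costs at most $2U_0Tb\,m_0$ regret. By a union bound, with probability at least $1-1/H$ all the sample means have error at most $1/(2\nu\sqrt{NbU_0})$. Multiplying them by $\nu$ gives matrices with
$$\|\widehat B_t-B_t'\|_{\mathrm F}\le\frac1{2\sqrt N},\qquad\|\widehat B_t\|\le\nu\sqrt{U_0}+1 .$$
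On this event, apply Theorem 5 with $n=U_0$. The complementary event contributes at most $2$ to the expected regret. ∎

## B Pseudocode for the Algorithm

**Algorithm 1.** Run a separate copy for each user $u$.

**Input:** $A$, $A\theta^u$, matrices $\widehat B_t$ of norm at most $L$, and tolerances $\Delta_t>0$.

**Initialize:** Let $\bar s$ be the least nonnegative integer with $2^{\bar s}\min_t\Delta_t\ge L\sqrt b$. For $s=0,\dots,\bar s$, set $V_s=I$ and $y_s=0$.

**On a visit with task $t$ and decision set $\mathcal A_h$,** put
$$v(x)=P\widehat B_t^\top x,\qquad o(x)=\langle x,\widehat B_tA^+A\theta^u\rangle .$$
To *record $x$ at level $s$* means to pull $x$, observe its reward $X$, add $v(x)v(x)^\top$ to $V_s$, add $(X-o(x))v(x)$ to $y_s$, and end the visit.

Start with the active set $\mathcal C=\mathcal A_h$. For $s=\bar s,\bar s-1,\dots,0$:

1. If some $x\in\mathcal C$ has $\|v(x)\|_{V_s^{-1}}>1$, record it at level $s$.
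2. Compute $w=\mathbb E\max_{x\in\mathcal C}|\langle v(x),\xi\rangle|$ for $\xi\sim\mathcal N(0,V_s^{-1})$. If $w>2^s\Delta_t$, draw one such $\xi$ and record a maximizing arm at level $s$.
3. Put $\widehat\mu_s(x)=o(x)+\langle v(x),V_s^{-1}y_s\rangle$. Keep in $\mathcal C$ only the arms with
$$\widehat\mu_s(x)\ge\max_{x'\in\mathcal C}\widehat\mu_s(x')-2(s+1)2^s\Delta_t .$$

If the visit has not ended, pull any arm in $\mathcal C$ without recording it. Break all ties by a fixed ordering of the arms.
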